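# Scenario Bounds for Reserve Deliverability That Do Not Depend on the Size of the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing capacity is deliverable if the grid can carry every activation that may be requested in real time. The exact model of this requirement has one scenario for each subset of locations, and the compact models proposed in its place come with no bound on the welfare they give up. We show that on DC grids the difficulty is governed by the ratio $K=V/\Delta$ between the total reserve demand $V$ and a margin $\Delta$ withheld on each line. Every grid, however large or meshed, has a list of $2^{O(K)}$ scenarios such that any procurement that serves them with this margin is deliverable in all scenarios. One list works for all offers, prices and capacities. It can be computed in time $2^{O(K\log K)}$ times a polynomial, and the same count bounds the iterations of column-and-constraint generation. The result extends to zonal models, line contingencies, downward reserves and co-optimization. It rests on Kirchhoff's laws and fails for general flow-based constraints. We then show that the exponent is optimal, up to a constant factor, among all linear and semidefinite models. Finally, the result cannot be reached by merging buses into few zones: about $K$ hub buses reproduce all line flows to within $\Delta$, whereas $2^{\Omega(K)}$ zones may be needed.

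## 1. Introduction

### 1.1 Context and Contributions

A system operator that buys reserves across a meshed grid does not know which of them will be called. A flow that relieves a line in one activation may be absent in another. European transmission system operators therefore require that the procured capacity be deliverable under *every* activation of the reserve demands.

Madani, Ruan and Papavasiliou (2026) state this requirement as a stochastic program, $SP$, with $2^{|N|}$ scenarios for a set $N$ of locations. They derive two compact inner approximations, $IBBE$ and $IBME$. On their ten instances, $IBME$ captures between 83.9% and 99.8% of the value of cross-zonal exchanges. They give no worst-case guarantee, and they leave scalable algorithms for the exact model to future work.

Van Caelenberg, Stratigakos and Spyrou (2026a, 2026b) study nodal versions of the problem. They select deployment scenarios by column-and-constraint generation (Zeng and Zhao, 2013), from an underlying set that is again exponential in $|N|$. The same structure appears in robust unit commitment (Bertsimas et al., 2013). General two-stage robust linear programs are coNP-hard; see Poss et al. (2026).

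These works lead to a common question: how many activation scenarios does a power grid really need? We answer it when a margin of $\Delta$ MW may be withheld on each line, as operators already do for other purposes. If the reserve demands total at most $V$ MW, the worst-case number is
$$2^{\Theta(\min\{|N|,\;V/\Delta\})}.$$
Thus, at a given volume and margin, the number stays bounded when a zonal model is refined into a nodal model of any size.

To illustrate the mechanism, consider a chain of 1000 buses with 1 MW of reserve demand each. Keep buses $100,200,\dots,900$ as hubs, and reassign each activation to the hubs on either side of it, in inverse proportion to electrical distance. No line flow changes by more than 100 MW. To this accuracy, nine numbers describe each of the $2^{1000}$ scenarios. We will see that nine hubs give the same accuracy on *every* grid with 1000 MW of demand.

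Moving injections to retained buses is the classical Ward or Kron reduction (Ward, 1949; Dörfler and Bullo, 2013). Retained buses can be selected by optimization on a given network, as Mokhtari et al. (2026) do for voltage errors in distribution systems. Our use of hubs is closest to the congestion reduction subsets of Gao, Liu and Peng (2021) and Axiotis, Mądry and Vladu (2021), and to the stable committees of Jiang, Munagala and Wang (2020). Our lower bound builds on a recent theorem of Pelleriti and Pokutta (2026), which strengthens work of Kothari and Lin (2026).

The paper is organized as follows.

Section 2 restricts $SP$ to a list of scenarios, and shows that failures of deliverability are certified by vectors of nodal prices.

Section 3 states the main result, Theorem 1, and derives a welfare guarantee that holds for every order book.

Section 4 bounds the error of hub equivalents. Section 5 uses this bound to count the essentially different price vectors of a grid, proves Theorem 1, and extends it.

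Section 6 gives two algorithms for generating the scenarios.

Section 7 proves that no linear or semidefinite model achieves a smaller order of exponent (Theorem 2), and that zonal aggregation is exponentially less efficient than hubs (Theorem 3). We conclude in Section 8.

## 2. Reserve Deliverability on a List of Scenarios

### 2.1 Base Model, Notation and Terminology

The grid is a connected graph with bus set $N$, line susceptances $\beta_e>0$, Laplacian $L$ and slack bus $o$. Locations are buses until Section 5.2. We write $\delta_i$ for the unit vector of bus $i$, $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $q^+$ for the entrywise positive part of $q$. A scalar added to a vector is added to each entry.

For an oriented line $e=(u,v)$, let $a_e\in\mathbb R^N$ be its row of power transfer distribution factors (PTDFs). Thus $a_e(i)$ is the flow on $e$ when 1 MW is sent from $i$ to $o$. We use three standard facts.

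- **(P1)** A transfer of 1 MW between two buses loads no line by more than 1 MW. In particular, $|a_e(i)|\le 1$.
- **(P2)** The row $a_e$ is the unique solution of $La_e=\beta_e(\delta_u-\delta_v)$ with $a_e(o)=0$.
- **(P3)** If $f\le0$ on a nonempty set of buses and $Lf\le 0$ at all other buses, then $f\le0$ everywhere.

The critical network elements form a nonempty set $C$ of oriented lines, with PTDF matrix $A$ and capacities $F\in\mathbb R^C$.

Let $R\subset\mathbb R^N$ be a nonempty compact convex set of real-time *responses*. An *imbalance* $y\in\mathbb R^N$ is a vector of additional withdrawals. It is **served within $F$** if some $x\in R$ satisfies
$$\mathbf 1\cdot(x-y)=0,\qquad A(x-y)\le F .$$

Imbalances range over a box $B=[\underline y,\overline y]$. A *scenario* $\sigma\in\{0,1\}^N$ selects the vertex $y^\sigma=\underline y+\sigma\circ(\overline y-\underline y)$.

We fix a vector $D\ge0$ and consider boxes of width at most $D$, meaning $\overline y-\underline y\le D$. For a margin $0<\Delta\le V$, where $V$ is the total of $D$, we write
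$$V=\sum_iD_i,\qquad K=V/\Delta,\qquad \|q\|_D=\sum_iD_i|q_i| .$$

In an upward reserve market, $D$ is the volume of the demand bids at each location. If $s$ and $d\le D$ are the matched supply and demand, then $R=[0,s]$ and $B=[0,d]$. The pair $(s,d)$ is **deliverable within $F$** if every $y\in[0,d]$ is served within $F$.

Other market designs fit the same description. Downward products give $R=[-s^{\rm down},s^{\rm up}]$ and $B=[-d^{\rm down},d^{\rm up}]$, with imbalance netting allowed. Under co-optimization, $F$ is the capacity left by the energy schedule.

### 2.2 Restricted SP Formulation – RSP

Let $\mathcal M$ be the convex set of pairs $(s,d)$ allowed by the order book, with $s\ge 0$, $0\le d\le D$ and $\mathbf 1\cdot s=\mathbf 1\cdot d$. Let $W$ be the welfare, a concave function. For a list $\mathcal S\subseteq\{0,1\}^N$, the model $RSP(\mathcal S,F)$ is
$$\max\ W(s,d),\qquad (s,d)\in\mathcal M,\tag{RSP1}$$
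$$0\le x^\sigma\le s\qquad\forall\sigma\in\mathcal S,\tag{RSP2}$$
$$\mathbf 1\cdot(x^\sigma-\sigma\circ d)=0\qquad\forall\sigma\in\mathcal S,\tag{RSP3}$$
$$A(x^\sigma-\sigma\circ d)\le F\qquad\forall\sigma\in\mathcal S.\tag{RSP4}$$
It contains one copy of the network model per scenario. The full list $\mathcal S=\{0,1\}^N$ gives the exact model $SP$.

### 2.3 Price Certificates

For $t\in\mathbb R$ and $\mu\in\mathbb R^C_+$, let
$$q=t\mathbf 1-A^\top\mu,\qquad |\mu|=\sum_c\mu_c .$$
This is the vector of nodal prices with system price $t$ and line shadow prices $\mu$.

**Lemma 1 (Certificate Lemma).** *If $x$ serves $y$ within $F$, then $q\cdot(y-x)\le\mu\cdot F$ for all $(t,\mu)$. If $y$ is not served within $F$, there is a pair $(t,\mu)$, called a certificate, such that $q\cdot(y-x)>\mu\cdot F$ for all $x\in R$.*

*Proof.* If $x$ serves $y$, then $q\cdot(y-x)=\mu\cdot A(x-y)\le\mu\cdot F$.

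If $y$ is not served, the compact convex set $\{(\mathbf 1\cdot(x-y),\,A(x-y)-F):x\in R\}$ misses the closed cone $\{0\}\times\mathbb R^C_-$. Some linear functional $(-t,\mu)$ is then positive on the set and nonpositive on the cone. The second property gives $\mu\ge0$, and the first is the claimed inequality. ∎

In the reserve market, $\max_{y\in[0,d]}q\cdot y=q^+\cdot d$ and $\max_{x\in[0,s]}q\cdot x=q^+\cdot s$. Hence $(s,d)$ is deliverable within $F$ if and only if
$$q^+\cdot(d-s)\le\mu\cdot F\qquad\forall\, t\in\mathbb R,\ \mu\ge0.\tag{CUT}$$
Only the net position $s-d$ appears, in agreement with the netting and shifting lemmas of Madani et al. (2026).

## 3. A Scenario Reduction Theorem

The following theorem says that a list of bounded length can stand in for all activations. The list is chosen before the offers, the capacities and the matched demands are known.

**Theorem 1.** *For every DC grid, every $D$ and every margin $\Delta$, there is a list $\mathcal S\subseteq\{0,1\}^N$ with*
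$$|\mathcal S|\le 2^{39\,V/\Delta}+2$$
*that has the following property. Let $R$ be any response set, $B$ any box of width at most $D$, and $F$ any vector of capacities. If $y^\sigma$ is served within $F-\Delta$ for every $\sigma\in\mathcal S$, then every $y\in B$ is served within $F$.*

The proof is given in Section 5.1. We have not optimized the constant 39, and the bound describes scaling rather than a list length to be used in practice.

Madani et al. (2026) evaluate a model by its cross-zonal value capture
$$U=\frac{W_{\rm model}-W_0}{W_{SP}-W_0},$$
where $W_0$ is the optimal welfare without exchanges. Theorem 1 yields a guarantee in this metric.

**Corollary 1.** *Let $\Delta\le F_{\min}:=\min_cF_c$. For every order book with demands bounded by $D$, all feasible points of $RSP(\mathcal S,F-\Delta)$ are deliverable within $F$, and $U\ge1-\Delta/F_{\min}$ whenever $U$ is defined.*

*Proof.* The first claim is Theorem 1. For the second, let $\varepsilon=\Delta/F_{\min}$. Combine an optimum of $SP$, with weight $1-\varepsilon$, and an optimum without exchanges, with weight $\varepsilon$. The latter has $s=d$. By (CUT), the combination is deliverable within $(1-\varepsilon)F\le F-\Delta$, so it is feasible for $RSP(\mathcal S,F-\Delta)$. Its welfare is at least $(1-\varepsilon)W_{SP}+\varepsilon W_0$. ∎

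Theorem 1 is false for general flow-based constraints, even with coefficients in $[-1,1]$. Take $n$ demands of $V/n$ each, served from a location whose coefficients are zero. For every subset $T$ of the demands, impose
$$\sum_{i\in T}y_i-\sum_{i\notin T}y_i\le F_T .$$
Scenario $\sigma$ falls short of the largest value of the left-hand side by $V/n$ times its Hamming distance to $T$. A valid list must therefore come within distance $n/K$ of every $T$. For any fixed $K>2$, this takes $2^{\Omega(n)}$ scenarios. The proof must consequently use the physics of the grid.

## 4. Approximation of Line Flows by Hub Equivalents

Let $H\subseteq N$ be a nonempty set of *hubs*. For $h\in H$, let $p^H_h\in\mathbb R^N$ equal 1 at $h$, equal 0 at the other hubs, and satisfy $Lp^H_h=0$ outside $H$. By (P3), these vectors are nonnegative and sum to $\mathbf 1$.

The *hub equivalent* of $y$ moves the share $p^H_h(i)$ of $y_i$ to hub $h$. Its flow on line $e$ is $(I_Ha_e)\cdot y$, where
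$$I_Hq=\sum_{h\in H}q_h\,p^H_h .$$
The range of $I_H$ has dimension $|H|$, and $I_H\mathbf 1=\mathbf 1$.

For $u\notin H$, let $\phi_u=p_u^{H\cup\{u\}}$, and for $u\in H$ let $\phi_u=0$. Then $D\cdot\phi_u$ is the demand that bus $u$ would attract if it became an additional hub. We need hubs that leave little for any other bus to attract.

**Lemma 2 (Hub Lemma).** *For $1\le k<|N|$, there is a set $H$ of $k$ buses with $D\cdot\phi_u\le V/(k+1)$ for all $u\in N$.*

*Proof.* See Appendix A. ∎

We use this lemma as a tool and claim no priority for it. The number $\phi_u(i)$ is the probability that the random walk from $i$, with transition weights $\beta$, reaches $u$ before $H$. If each trajectory is viewed as a voter who ranks buses by first visit, a bound $O(V/k)$ follows from Jiang et al. (2020). That order is all we need, and the direct proof supplies an explicit constant.

**Proposition 1.** *For every $k\ge1$, there is a set $H$ of at most $k$ hubs such that, for every line $e$,*
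$$\|a_e-I_Ha_e\|_D\le\frac{2V}{k+1},\qquad |(a_e-I_Ha_e)\cdot y|\le\frac V{k+1}\quad\forall y\in[0,D].$$

*Proof.* If $k\ge|N|$, take $H=N$. Otherwise take $H$ from Lemma 2. Let $e=(u,v)$ and $g=a_e-I_Ha_e$.

The entry $g(i)$ is the flow on $e$ under a convex combination of unit transfers from $i$ to the hubs. Hence $|g(i)|\le1$ by (P1). Moreover, $g=0$ on $H$, and $Lg=\beta_e(\delta_u-\delta_v)$ outside $H$ by (P2).

It follows that $g-\phi_u\le0$ on $H\cup\{u\}$, and that $L(g-\phi_u)=-\beta_e\delta_v\le0$ elsewhere. By (P3), $g\le\phi_u$. Reversing the orientation gives $-g\le\phi_v$. Both estimates now follow from Lemma 2. ∎

The second estimate is exact on a star whose $k+1$ leaves have equal demands, since some leaf is not a hub.

## 5. From Price Vectors to Scenarios

### 5.1 Proof of Theorem 1

Consider the normalized price vectors
$$Q=\{t\mathbf 1-A^\top\mu:\ |t|\le1,\ \mu\ge0,\ |\mu|=1\}=\operatorname{conv}\{\pm\mathbf 1-a_c:\ c\in C\}.$$
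Their entries lie in $[-2,2]$. Distances are measured in the seminorm $\|\cdot\|_D$. A set is *$\rho$-separated* if its pairwise distances exceed $\rho$. Let $M(\rho)$ be the largest size of a $\rho$-separated subset of $Q$.

The first step shows that a grid has few essentially different price vectors. It follows the classical passage from finite-dimensional approximation to metric entropy (see Carl, 1981), with a different hub set at each scale.

**Proposition 2.** *For every $\rho>0$, $\ M(\rho)\le29^{8V/\rho}\le2^{39V/\rho}$.*

*Proof.* If $\rho\ge4V$, then $M(\rho)=1$. Otherwise let $k=\lceil6V/\rho\rceil-1$, so that $1\le k\le 6V/\rho$. By Proposition 1, convexity and $I_H\mathbf 1=\mathbf 1$, there is a set $H$ of at most $k$ hubs with
$$\|q-I_Hq\|_D\le\rho/3\qquad\forall q\in Q .$$

A maximal $4\rho$-separated subset of $Q$ gives a cover of $Q$ by at most $M(4\rho)$ balls of radius $4\rho$ centered in $Q$. Consider a $\rho$-separated subset of $Q$ inside one such ball. Its images under $I_H$ are $\rho/3$-separated, and they lie within $14\rho/3$ of the image of the center.

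After factoring out the vectors of seminorm zero, these images lie in a normed space of dimension at most $k$. The balls of radius $\rho/6$ around them are disjoint and lie in one ball of radius $29\rho/6$. Comparing volumes, there are at most $29^k$ of them. Therefore
$$M(\rho)\le29^{6V/\rho}\,M(4\rho).$$
Iterating, and using $6(1+\tfrac14+\tfrac1{16}+\cdots)=8$, proves the bound. ∎

The second step turns prices into scenarios. For $q\in\mathbb R^N$, let $\sigma(q)$ activate exactly the locations with $q_i>0$. The vertex $y^{\sigma(q)}$ maximizes $q\cdot y$ over every box. For a finite set $\mathcal P\subseteq Q$, let
$$\mathcal S(\mathcal P)=\{\mathbf 0,\mathbf 1\}\cup\{\sigma(q'):q'\in\mathcal P\}.$$

**Lemma 3 (Separation Lemma).** *Let $B$ have width at most $D$, and suppose that $y^\sigma$ is served within $F-\Delta$ for all $\sigma\in\mathcal S(\mathcal P)$. Suppose that $y\in B$ is not served within $F$. Then each of its certificates can be scaled so that $q\in Q$, and $\|q-q'\|_D>\Delta$ for all $q'\in\mathcal P$.*

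*Proof.* Let $(t,\mu)$ be a certificate, and let $x^\sigma$ serve $y^\sigma$. Lemma 1 gives
$$q\cdot(y-x^\sigma)>\mu\cdot F,\qquad q\cdot(y^\sigma-x^\sigma)\le\mu\cdot F-\Delta|\mu| .$$
Subtracting eliminates both the response and the capacities:
$$q\cdot(y-y^\sigma)>\Delta|\mu|\qquad\forall\sigma\in\mathcal S(\mathcal P).\tag{SEP}$$

If $|t|\ge|\mu|$, then $q\ge0$ or $q\le0$ by (P1). The left-hand side of (SEP) is then nonpositive for $\sigma=\mathbf 1$ or for $\sigma=\mathbf 0$, which is impossible. So $|t|<|\mu|$, and scaling to $|\mu|=1$ gives $q\in Q$.

For $q'\in\mathcal P$, we have $q'\cdot(y-y^{\sigma(q')})\le0$. Hence
$$\Delta<(q-q')\cdot(y-y^{\sigma(q')})\le\|q-q'\|_D.\qquad∎$$

*Proof of Theorem 1.* Let $\mathcal P$ be a maximal $\Delta$-separated subset of $Q$, and let $\mathcal S=\mathcal S(\mathcal P)$. Proposition 2 bounds its size. Every point of $Q$ is within $\Delta$ of $\mathcal P$, so by Lemma 3 no $y\in B$ can fail to be served. ∎

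### 5.2 Zones, Contingencies and Other Uncertainty Sets

Theorem 1 carries over to the flow-based models used in practice, and to uncertainty sets that are not boxes.

**Proposition 3.**

*(a) Theorem 1 holds when locations are zones whose injections are spread over buses by nonnegative shift keys summing to one.*

*(b) Theorem 1 holds with $39(\ell+1)$ in place of $39$ when each critical element is a line monitored after an outage of at most $\ell$ lines that leaves the grid connected. This can be combined with (a).*

*(c) Every compact set $\mathcal U$ contained in a box of width at most $D$ has a subset of $2^{O(K)}$ points with the following property, for all $R$ and $F$. If these points are served within $F-\Delta$, then all of $\mathcal U$ is served within $F$.*

*Proof.* See Appendix A. ∎

Part (c) covers, for instance, budgeted uncertainty sets in a single period of robust unit commitment.

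## 6. Algorithms for Generating the Scenarios

The hubs are needed only in the analysis. Both algorithms below work directly with the PTDF matrix, and they also apply in settings (a) and (b) of Proposition 3, with the corresponding constants.

The first algorithm builds the list offline. The routine $\mathrm{Thin}(\mathcal P,\eta)$ scans $\mathcal P$ and keeps a point if it is farther than $\eta$ from all points kept so far.

**Algorithm 1.** Offline construction of the list.

1. Set $T=\lceil\log_2(64K^2)\rceil$ and $\eta=\Delta/(4T+4)$.
2. Set $\mathcal P_0=\mathrm{Thin}(\{\pm\mathbf 1-a_c:c\in C\},\eta)$.
3. For $j=1,\dots,T$, set $\mathcal P_j=\mathrm{Thin}(\{(q+q')/2:\ q,q'\in\mathcal P_{j-1}\},\eta)$.
4. Return $\mathcal S(\mathrm{Thin}(\mathcal P_T,\Delta/2))$.

**Proposition 4.** *Algorithm 1 returns at most $2^{78K}+2$ scenarios with the property of Theorem 1. It uses $2^{O(K\log 2K)}|N||C|$ arithmetic operations.*

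*Proof.* Write any $q\in Q$ as the mean of a random point of $\{\pm\mathbf 1-a_c\}$. We use Maurey's sampling argument (Pisier, 1981). In each coordinate, the average of $2^T$ independent samples has standard deviation at most $2\cdot2^{-T/2}\le1/(4K)$. Hence some average of $2^T$ such points is within $V/(4K)=\Delta/4$ of $q$.

By induction on $j$, every average of $2^j$ such points is within $(j+1)\eta$ of $\mathcal P_j$. So $q$ is within $\Delta/2$ of $\mathcal P_T$, and within $\Delta$ of the final set. Lemma 3 gives the property.

The final set has at most $M(\Delta/2)$ points. Every $\mathcal P_j$ has at most $M(\eta)=2^{O(K\log 2K)}$ points. The algorithm computes $O(|C|M(\eta)+TM(\eta)^3)$ distances, each in $O(|N|)$ operations. ∎

With linear bids, the market can thus be cleared with the guarantee of Corollary 1 in time $2^{O(K\log2K)}$ times a polynomial in the input size. The degree of the polynomial does not depend on the margin.

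The second algorithm is column-and-constraint generation with a margin.

**Algorithm 2.** Scenario generation during market clearing.

1. Set $\mathcal P=\emptyset$.
2. Solve $RSP(\mathcal S(\mathcal P),F-\Delta)$.
3. If the solution is deliverable within $F$, return it.
4. Otherwise take any certificate of any unserved imbalance, scale it so that $q\in Q$, add $q$ to $\mathcal P$, and go to step 2.

**Proposition 5.** *If $\Delta\le F_{\min}$, Algorithm 2 stops after adding at most $2^{39K}$ scenarios. Its output satisfies the guarantee of Corollary 1.*

*Proof.* By Lemma 3, $\mathcal P$ remains $\Delta$-separated, even though $R$ and $B$ change between iterations. Proposition 2 bounds its size. The welfare argument of Corollary 1 applies to every list. ∎

This bounds the number of iterations, not the cost of the search in steps 3 and 4.

## 7. Lower Bounds

Both results of this section use one family of grids, which realizes prescribed sign patterns as PTDFs.

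Fix a finite set $J$ and an integer $r\ge2$. Let $\mathcal W\subseteq\{-1,0,1\}^J$ consist of nonzero patterns with at most $r$ nonzero entries. Assume that $\mathcal W$ contains all patterns with exactly one nonzero entry, and that it is closed under changing the sign of any one entry.

The *bridge grid* has the buses $o$, $j^+$ and $j^-$ for $j\in J$, and $w\in\mathcal W$. Its lines are the following.

- Bus $w$ is joined with susceptance 1 to $j^+$ whenever $w_j=1$, and to $j^-$ whenever $w_j=-1$.
- Bus $w$ is joined to $o$ with susceptance $r-|\operatorname{supp}w|$, if this number is positive.
- The bridge $e_j=(j^+,j^-)$ has susceptance $\beta_j=\frac12(1-\frac1r)\,|\{w\in\mathcal W:w_j=1\}|$.

The critical elements are the bridges, in both directions and with equal capacities $F_j$ in the two directions. We identify $o$ with the pattern $w=0$.

**Lemma 4 (Bridge Lemma).** *In the bridge grid, $a_{e_j}(w)=w_j/(4r)$ for all $j\in J$ and $w\in\mathcal W\cup\{0\}$.*

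*Proof.* See Appendix A. ∎

### 7.1 No Linear or Semidefinite Model Has a Smaller Exponent

A model need not be built from scenarios; $IBBE$ and $IBME$ are not. We therefore allow arbitrary extended formulations.

Let $X(F)$ be the set of net positions $s-d$ of the pairs with $s\ge0$, $0\le d\le D$ and $\mathbf 1\cdot s=\mathbf 1\cdot d$ that are deliverable within $F$. A *network model with margin $\Delta$* is a set $Y$ such that
$$X(F-\Delta)\subseteq Y\subseteq X(F).$$
Its *size* is the least order of a linear matrix inequality whose solution set maps affinely onto $Y$. A linear program with $p$ inequalities has size at most $p$, whatever its auxiliary variables. Theorem 1 gives models of size $2^{O(K)}(|N|+|C|)$.

**Theorem 2.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, there is a DC grid with $O(n)$ buses and lines, together with $D$, $F$ and $\Delta<F_{\min}$ satisfying $V/\Delta=O(n)$, on which every network model with margin $\Delta$ has size at least $2^{cn}$.*

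*Proof.* See Appendix A. ∎

The proof encodes a system of parity equations in the locations of the supply, while the grid and the demand stay fixed.

The set $X(F)$ is itself a model with margin $\Delta$. Hence exact models need size $2^{\Omega(|N|)}$, and the exponential growth of $SP$ cannot be removed by reformulation. We also obtain the formula announced in the introduction.

**Corollary 2.** *For large $|N|$ and $K$, the worst-case length of a shortest list with the property of Theorem 1 is $2^{\Theta(\min\{|N|,K\})}$.*

*Proof.* The upper bound follows from Theorem 1 and the full list. For the lower bound, apply Theorem 2 with $n$ a small constant multiple of $\min\{|N|,K\}$. A valid list $\mathcal S$ gives a model of size $O(n|\mathcal S|)$, so $|\mathcal S|\ge2^{\Omega(n)}$. Adding idle leaf buses and decreasing $\Delta$ bring the parameters to their prescribed values, and neither allows a shorter list. ∎

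### 7.2 Zones Cannot Replace Hubs

One might try to prove Theorem 1 by merging buses into $O(K)$ zones and applying $SP$ to the zones. By Proposition 1, $\lceil K\rceil$ hub totals predict the flows of every $y\in[0,D]$ to within $\Delta$. Zonal totals can be exponentially less efficient, whatever prediction rule is used.

**Theorem 3.** *For every integer $r\ge2$, there is a DC grid and a vector $D$ such that the following holds with $K=40r$. If the zonal totals of a partition of the buses predict $Ay$ to within $\Delta$ in each entry for all $y\in[0,D]$, then the partition has more than $2^{K/80}$ zones.*

*Proof.* Take the bridge grid with $J=\{1,\dots,r\}$, in which $\mathcal W$ consists of $\{\pm1\}^r$ and the patterns with one nonzero entry. Spread $D$ uniformly over $\{\pm1\}^r$. Suppose that there are at most $2^{r/2}$ zones.

Let $w$ be uniform on $\{\pm1\}^r$, and let $Z$ be its zone. The conditional entropy of $w$ given $Z$ is at least $r/2$ bits. By subadditivity, some $w_j$ has conditional entropy at least $1/2$. Put
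$$\varepsilon=\sum_{\text{zones }\zeta}\min\{\Pr[Z=\zeta,\,w_j=1],\ \Pr[Z=\zeta,\,w_j=-1]\}.$$
The binary entropy function $h$ is concave, so $h(\varepsilon)\ge1/2$. Since $h(1/10)<1/2$, we get $\varepsilon>1/10$.

In each zone, activate $V$ times the corresponding minimum. Do so once on buses with $w_j=1$, and once on buses with $w_j=-1$. The two activations have the same zonal totals. By Lemma 4, their flows on $e_j$ differ by
$$\frac{2\varepsilon V}{4r}>\frac V{20r}=2\Delta .$$
No prediction is within $\Delta$ of both. ∎

## 8. Conclusions

Exact reserve deliverability requires models whose size is exponential in the number of locations, even on physical grids. Once a margin is allowed, the exponent is at most proportional to the ratio of reserve volume to margin, and the size is linear in that of the grid. No linear or semidefinite model improves this exponent by more than a constant factor.

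The resulting model keeps the form of $SP$. It enforces deliverability in every activation, and it loses at most a fraction $\Delta/F_{\min}$ of the value of exchanges on every order book. Its scenarios depend only on the grid, the margin and upper bounds on the reserve demands.

Our results are worst-case statements for the DC approximation, and we report no numerical experiments. The best constant in Theorem 1 remains open, as does the number of scenarios that Algorithm 2 generates on real networks. The grids of Theorem 2 are built from sparse parity systems with no geographic structure, so planar grids may admit smaller formulations.

## Appendix A. Proofs of Results Omitted in the Main Text

**Proof of Lemma 2.** Let $G$ be the pseudoinverse of $L$, and let $\nu=(k+1)D/V$. For a set $H$ of buses, define
$$\mathcal E(H)=\sum_{\{h,h'\}\subseteq H,\ h\ne h'}G_{hh'}+\sum_{h\in H}\big(G_{hh}-(G\nu)_h\big),$$
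where the first sum is over unordered pairs. Choose $H$ minimizing $\mathcal E$ among the sets of size $k$.

There is nothing to prove for $u\in H$. Fix $u\notin H$, and put $H'=H\cup\{u\}$ and $\theta=G(\nu-\mathbf 1_{H'})$. The vector $\nu-\mathbf 1_{H'}$ sums to zero, so $L\theta=\nu-\mathbf 1_{H'}$.

For each $h\in H'$, the definition gives $\mathcal E(H'\setminus\{h\})=\mathcal E(H')+\theta_h$. The minimality of $H=H'\setminus\{u\}$ therefore implies
$$\theta_u\le\theta_h\qquad\forall h\in H .$$

The vector $L\phi_u$ vanishes outside $H'$ and sums to zero. It is nonpositive on $H$, because $\phi_u$ is nonnegative and vanishes there. Consequently,
$$\nu\cdot\phi_u-1=(L\theta)\cdot\phi_u=\theta\cdot L\phi_u=\sum_{h\in H}(L\phi_u)_h\,(\theta_h-\theta_u)\le0 .$$
This is the claim. ∎

**Proof of Proposition 3.** The proof of Theorem 1 uses only two properties of $A$: its entries lie in $[-1,1]$, and the set $Q$ satisfies Proposition 2.

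*Part (a).* Let $\gamma_z$ be the shift key of zone $z$. The zonal coefficients $\gamma_z\cdot a_c$ lie in $[-1,1]$. Give the buses the weights $\bar D=\sum_zD_z\gamma_z$, which sum to $V$.

The map $q\mapsto(\gamma_z\cdot q)_z$ sends the nodal set $Q$ onto the zonal one. It does not increase distances from $\|\cdot\|_{\bar D}$ to $\|\cdot\|_D$. A separated set of zonal prices therefore has a separated set of preimages, and Proposition 2 applies.

*Part (b).* Let $c$ be the line $e$ after the outage of a set $O$ of lines. Its coefficients lie in $[-1,1]$, by (P1) in the remaining grid.

Suppose that some injections produce flows $f$ before the outage. In the remaining grid, the same voltage angles correspond to these injections minus a transfer $f_g$ between the ends of each $g\in O$. Adding the transfers back shows that
$$a_c=a_e+\sum_{g\in O}\kappa_g\,a_g ,$$
where $\kappa_g$ is the flow on $e$ in the remaining grid under a unit transfer between the ends of $g$. By (P1), $|\kappa_g|\le1$.

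Proposition 1 thus gives $\|a_c-I_Ha_c\|_D\le2(\ell+1)V/(k+1)$, with the same hubs for all $c$. In the proof of Proposition 2, take $k=\lceil6(\ell+1)V/\rho\rceil-1$.

*Part (c).* Let $\mathcal P$ be a maximal $\Delta/2$-separated subset of $Q$. For $q'\in\mathcal P$, the values of $q'\cdot y$ on $\mathcal U$ lie in an interval of length $2V$. Cover it by $\lceil4K\rceil$ closed intervals of length $\Delta/2$. This cuts $\mathcal U$ into compact slices. From each nonempty slice, keep a point maximizing $\mathbf 1\cdot y$ and a point minimizing it. In total we keep $2^{O(K)}$ points.

Suppose that the kept points are served within $F-\Delta$, and that $y\in\mathcal U$ has a certificate $(t,\mu)$ for $F$. Scale it so that $|\mu|\in\{0,1\}$. As in (SEP), $q\cdot(y-y')>\Delta|\mu|$ for every kept point $y'$.

If $|\mu|=1$, choose $q'\in\mathcal P$ within $\Delta/2$ of $-A^\top\mu\in Q$. If $\mu=0$, choose any $q'$. A slice for $q'$ that contains $y$ has a kept point $y'$ with $t\,\mathbf 1\cdot(y-y')\le0$. For this point,
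$$q\cdot(y-y')\le-(A^\top\mu)\cdot(y-y')\le|\mu|\,(\Delta/2+\Delta/2),$$
a contradiction. ∎

**Proof of Lemma 4.** The grid is connected, since the patterns with one nonzero entry join each bus $j^\pm$ to $o$. Fix $j$. Define $f(j^\pm)=\pm\frac14$ and $f(w)=w_j/(4r)$, and let $f=0$ at all other buses. We compute $Lf$.

- At $w\in\mathcal W$, the total susceptance is $r$, so $(Lf)(w)=rf(w)-w_j/4=0$.
- At $o$, and at $l^\pm$ for $l\ne j$, the contributions of the neighboring patterns cancel under a change of sign of $w_j$. So $Lf=0$ there.
- At $j^+$, we get $\frac12\beta_j+(\frac14-\frac1{4r})\,|\{w:w_j=1\}|=\beta_j$. At $j^-$, we get $-\beta_j$.

Since $f(o)=0$, (P2) gives $f=a_{e_j}$. ∎

**Proof of Theorem 2.** The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $P_i,P'_j$ such that its entries equal $\operatorname{tr}(P_iP'_j)$. We use two known results.

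*Factorization* (Yannakakis, 1991; Gouveia, Parrilo and Thomas, 2013; in this form, Pelleriti and Pokutta, 2026, Theorem 2.4). Let $Y$ have size $p$. Take finitely many points of $Y$ and finitely many linear inequalities valid on $Y$. Then the matrix of slacks has psd rank at most $p+1$.

*Parity systems* (Pelleriti and Pokutta, 2026, Main Theorem 2, with parameters $1/4$ and $1/8$). There is an integer $\lambda$ such that, for all large $n$, there are $m=\lambda n$ distinct triples $\tau\subseteq\{1,\dots,3n\}$ and a nonempty family $\mathcal B\subseteq\{\pm1\}^m$ with the following properties. For $b\in\mathcal B$ and $z\in\{\pm1\}^{3n}$, let $\operatorname{viol}(b,z)$ count the triples with $\prod_{j\in\tau}z_j\ne b_\tau$.

- Every index lies in exactly $\lambda$ triples.
- $\operatorname{viol}(b,z)\ge m/4$ for all $b\in\mathcal B$ and all $z$.
- The matrix with entries $\operatorname{viol}(b,z)-m/8$ has psd rank $2^{\Omega(n)}$.

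Their theorem bounds the size of formulations. This gives the rank bound, because a psd factorization is itself a formulation of the same order.

*Step 1: the grid and the positions.* Take $J=\{0,1,\dots,3n\}$ and $r=4$. Let $\mathcal W$ consist of all sign patterns on the supports $\{j\}$ for $j\in J$, $\{0,j\}$ for $j\ge1$, and $\{0\}\cup\tau$ for each triple $\tau$. The bridge grid has $O(n)$ buses and lines.

For $b\in\mathcal B$, place the following supply $s^b$:

- $1/8$ on each of the eight patterns with support $\{0\}\cup\tau$ whose nonzero entries have product $b_\tau$, for each $\tau$;
- $\lambda/2$ on each of the four patterns with support $\{0,j\}$, for each $j\ge1$;
- $9m$ on $o$.

Let $\Lambda_j$ be the total supply on patterns whose support contains $j$. Then $\Lambda_0=7m$, and $\Lambda_j=3\lambda$ for $j\ge1$. Place demand $\Lambda_j/2$ on each of the two patterns with support $\{j\}$, and call this vector $d$. It does not depend on $b$, and we set $D=d$.

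Supply and demand both total $V=16m$, and both are invariant under $w\mapsto-w$.

*Step 2: eliminating the system price.* The two directions of a bridge have equal nonnegative capacities. In (CUT), we may therefore use one signed multiplier $\mu_j$ per bridge, with right-hand side $\sum_jF_j|\mu_j|$. By Lemma 4, $q_w=t-\pi_w$, where $\pi_w=w\cdot\mu/16$.

For real $t$ and $\pi$,
$$(t-\pi)^++(t+\pi)^+=t+|t|+|\pi|-\min\{|t|,|\pi|\}.$$
By symmetry and balance, it follows that
$$q^+\cdot(d-s^b)=\frac12\sum_w(d_w-s^b_w)\big(|\pi_w|-\min\{|t|,|\pi_w|\}\big).$$

The function $\min\{|t|,|\cdot|\}$ is subadditive, so
$$\sum_ws^b_w\min\{|t|,|\pi_w|\}\le\sum_j\Lambda_j\min\{|t|,|\mu_j|/16\}=\sum_wd_w\min\{|t|,|\pi_w|\}.$$
Writing $\Psi_b(\mu)=\sum_ws^b_w|w\cdot\mu|$, we obtain
$$q^+\cdot(d-s^b)\le\frac1{32}\Big(\sum_j\Lambda_j|\mu_j|-\Psi_b(\mu)\Big),\tag{LB1}$$
with equality when $t=0$.

*Step 3: the positions are deliverable.* We have
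$$\Psi_b(\mu)=\sum_\tau\psi_\tau(\mu)+2\lambda\sum_{j\ge1}\max\{|\mu_0|,|\mu_j|\},$$
where $\psi_\tau$ is the average of $|w\cdot\mu|$ over the eight supplied patterns of $\tau$.

A sum of four signs has mean absolute value 1 when their product is $+1$, and 2 when it is $-1$. Hence $\psi_\tau(1,z)$ equals 1 if $z$ satisfies the equation of $\tau$, and 2 otherwise. In particular,
$$\Psi_b(1,z)=7m+\operatorname{viol}(b,z).\tag{LB2}$$

Now take any $\mu$. Since $\Psi_b$ is even, assume $\mu_0\ge0$. Let $z_j$ be the sign of $\mu_j$, chosen arbitrarily if $\mu_j=0$, and put $\xi_j=\big||\mu_j|-\mu_0\big|$. Comparing $\mu$ with $\mu_0\,(1,z)$ gives
$$\sum_\tau\psi_\tau(\mu)\ge\mu_0\,(m+\operatorname{viol}(b,z))-\lambda\sum_{j\ge1}\xi_j .$$
Also, $2\max\{\mu_0,|\mu_j|\}=\mu_0+|\mu_j|+\xi_j$. The terms $\xi_j$ cancel, and $\operatorname{viol}(b,z)\ge m/4$ yields
$$\Psi_b(\mu)\ge\frac{17m}4|\mu_0|+\lambda\sum_{j\ge1}|\mu_j| .$$
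By (LB1),
$$q^+\cdot(d-s^b)\le\frac{11m}{128}|\mu_0|+\frac\lambda{16}\sum_{j\ge1}|\mu_j| .$$

Choose
$$\Delta=\frac m{256(3n+1)},\qquad F_0=\frac{11m}{128}+\Delta,\qquad F_j=\frac\lambda{16}+\Delta\quad(j\ge1).$$
Then $V/\Delta=4096(3n+1)$. By (CUT), $s^b-d\in X(F-\Delta)$ for every $b\in\mathcal B$.

*Step 4: the slack matrix.* Let $Y$ be a model with margin $\Delta$. It contains all the points $s^b-d$. For each $z$, the inequality (CUT) with $t=0$ and $\mu=(1,z)$ is linear in the net position and valid on $X(F)\supseteq Y$. Its right-hand side is $\sum_jF_j=71m/256$.

By (LB2) and the equality case of (LB1), its slack at $s^b-d$ is
$$\frac{71m}{256}-\frac{9m-\operatorname{viol}(b,z)}{32}=\frac1{32}\Big(\operatorname{viol}(b,z)-\frac m8\Big).$$
This matrix has psd rank $2^{\Omega(n)}$. By the factorization theorem, $Y$ has size $2^{\Omega(n)}$. ∎
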